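# Diversity Determines the Limit of Training Acceleration by Batch Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Online batch selection tries to shorten training by updating the model on a few well-chosen samples at each step. Many selection rules have been proposed, some guided by a reference model and some by diversity, but how much any such rule can achieve has remained open. We determine the limit for SGD on smooth, strongly convex finite sums. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the gradient covariance at the optimum. With $k$ samples per step, the best worst-case squared error after a large number $T$ of steps is of order
$$\frac{L}{\mu^3k^2T^2}\Big(\sum_{j\gtrsim k}\sqrt{\lambda_j}\Big)^2 .$$
The lower bound holds for a selector that knows the whole problem and chooses arbitrary nonnegative sample weights. It permits unbounded step sizes when $k\lesssim L/\mu$. A reference-model-free rule attains the bound without logarithmic loss. In particular, no selection rule improves the worst-case rate of random reshuffling, and omitting one sample per step can already make linear convergence impossible.

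## 1 Introduction

Training on large datasets is expensive, and much of the data appears redundant. Online batch selection (Loshchilov & Hutter, 2015) addresses this by training on a small part of the available samples at each step.

Reference-model-based methods choose these samples with the help of a second, already trained model (Mindermann et al., 2022; Deng et al., 2023). Hong et al. (2024) argue that removing redundancy can take the place of such a model. Their method, DivBS, orthogonalizes the selected gradients and performs well on many tasks. In their classification experiments, however, none of the competing reference-model-free rules reliably beats uniform sampling. Balles et al. (2023) report a similar finding.

These results leave three questions. How fast can selection make SGD converge? Does a reference model raise that limit? Which measure of redundancy determines the gain? One-step selection objectives cannot answer them, because a later batch can compensate for an earlier one.

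We answer all three, in the worst-case sense, for the standard strongly convex finite-sum model. Our contributions are:

- **A limit for all selection rules.** For every gradient spectrum we construct one dataset on which no sequence of batches, weights and step sizes beats an explicit $T^{-2}$ rate (Theorem 3.1). To our knowledge, earlier lower bounds for optimized sample orders require permutations and a constant step size.
- **A matching reference-model-free rule.** It attains this rate on every dataset (Theorem 3.5). The two bounds identify a tail of the nuclear norm of the gradient matrix as the measure that governs acceleration.
- **Optimality of random reshuffling.** Given only a variance bound, reshuffling is optimal among all selection rules up to a universal constant (Corollary 4.1). For convex samples, this raises the lower bound of Cha et al. (2023) for the last iterate under arbitrary permutations by a factor $n$, the size of the dataset.

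## 2 Background: Online Batch Selection

A *dataset* consists of convex, $L$-smooth losses $f_1,\dots,f_n$ on a Euclidean space, whose average $F$ is $\mu$-strongly convex. Write $\theta^*$ for the minimizer and $\kappa=L/\mu$. A *run with budget $k\le n$* is any sequence
$$\theta_{t+1}=\theta_t-\sum_{i=1}^n w_{t,i}\nabla f_i(\theta_t),\qquad w_t\ge0,\quad \|w_t\|_0\le k. \tag{1}$$
Its step sizes are $\eta_t=\sum_iw_{t,i}$.

We place no restriction on how $w_t$ is chosen. With plain SGD, (1) therefore covers DivBS, loss-based selection, importance sampling, reference-model scores, curricula and optimized orderings. It also covers learning-rate schedules, line searches and per-sample clipping. Requiring the samples to come from a random candidate batch only restricts the selector further.

We measure error by $\|\theta_T-\theta^*\|^2$. Lower bounds transfer to the excess loss through $F(\theta)-F(\theta^*)\ge\frac\mu2\|\theta-\theta^*\|^2$. The symbols $c,C,C_0,C_1$ denote positive universal constants.

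## 3 Method: Optimal Batch Selection

### 3.1 Motivation

Each step leaves out some kinds of data, and the model drifts until they are visited again. If the loss is not quadratic, this drift can produce a bias of fixed sign, which reordering cannot cancel. Shorter steps reduce the bias, but $T$ steps cannot all be much shorter than $1/(\mu T)$ and still make progress.

Two difficulties separate this picture from a theorem. First, a selector may visit different kinds of data at different rates and with very uneven weights. Second, one long step can overshoot and reverse the sign of the bias, after which the selector could cancel it exactly. Propositions 3.3 and 3.2 address these difficulties, respectively.

### 3.2 Objective

Let $g_i(\theta)=\nabla f_i(\theta)-\nabla F(\theta)$ and $\Sigma(\theta)=\frac1n\sum_ig_i(\theta)g_i(\theta)^\top$. For a spectrum $\lambda=(\lambda_1\ge\dots\ge\lambda_n\ge0)$ and $q>0$, define the *residual diversity*
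$$\mathrm{Div}_q(\lambda)=\sum_{j\ge q}\sqrt{\lambda_j}. \tag{2}$$
Let $\mathcal F(\lambda)$ be the class of datasets for which the $j$-th eigenvalue of $\Sigma(\theta^*)$ is at most $\lambda_j$, for every $j$.

This measure is a relative of the DivBS objective. For the spectrum of $\Sigma$, in dimension at least $n$,
$$\mathrm{Div}_1=n^{-1/2}\max_{e_1,\dots,e_n\text{ orthonormal}}\ \sum_i e_i\cdot g_i .$$
DivBS also maximizes over orthonormal systems, but pairs every basis vector with every gradient. Here each gradient has its own vector. For larger $q$, (2) first projects out the leading directions, which a single batch can balance by itself.

### 3.3 Limit of Optimization

**Theorem 3.1.** *Fix $n,k,L,\mu$, a spectrum $\lambda$ and $R>0$, with $\kappa\ge2^{13}k$. There are a dataset in $\mathcal F(\lambda)$ and a point $\theta_0$ with $\|\theta_0-\theta^*\|=R$ such that every run with budget $k$ satisfies, for all $T\ge\kappa n/k$,*
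$$\|\theta_T-\theta^*\|^2\ \ge\ c\,\min\Big\{R^2,\ \frac{L\,\mathrm{Div}_{16k}(\lambda)^2}{\mu^3k^2T^2}\Big\}.$$
*For runs with all $\eta_t\le2/(3\mu)$, the condition $\kappa\ge4$ suffices. This includes all runs with $\eta_t\le2/L$.*

The dataset is fixed before the run and does not depend on $T$. Its dimension is at most $n+2k$.

The proof has two ingredients. The first is a family of losses on which no step, however long, can overshoot. Let $X=\{x\in\mathbb R^m:\sum_lx_l=0\}$, and define on $X\times\mathbb R$
$$Q(x,y)=\max\{\tfrac32y,\ y+\tfrac14\|x\|\}.$$

**Proposition 3.2.** *Let $k<m$ and $K=4m/\sqrt{m-k}$. There are convex, $32K^2$-smooth functions $G_1,\dots,G_m$ on $X\times\mathbb R$, all minimized at $0$, whose average is $1$-strongly convex and which have the following property. If $Q(z)\ge0$, and $w\ge0$ has at most $k$ nonzero entries and sum $\eta$, then*
$$Q\Big(z-\sum_lw_l\nabla G_l(z)\Big)\ge\max\{1-2\eta,\ \tfrac13\}\,Q(z).$$

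The second ingredient shows that drift is unavoidable for any weights. Divide the samples into types with frequencies $p_j\ge1/n$. Call $p$ *$\gamma$-spread* if there is a $p^*>0$ such that each of
$$J_+=\{j:p_j\ge p^*\},\qquad J_-=\{j:p_j\le p^*\}$$
retains mass at least $\gamma$ after any $k$ types are deleted.

**Proposition 3.3.** *Let $p$ be $\gamma$-spread. Suppose that for $0\le t_0\le t<T$,*
$$\xi_{t+1,j}=(1-a_t\eta_t)\xi_{t,j}+\sqrt{p_j}\,(w_{t,j}-\eta_tp_j), \tag{3}$$
*where $0\le a_t\le\kappa$, and $w_t\ge0$ has at most $k$ nonzero entries and sum $\eta_t$. Then, for $0<\epsilon\le\gamma/(2\kappa n)$,*
$$\gamma^2\sum_{t=t_0}^{T-1}\eta_t\ \le\ 4n\|\xi_T\|+\frac{14}{\epsilon}\sum_{t=t_0}^{T-1}\eta_t\|\xi_t\|+24\epsilon(kT+n).$$

The hard dataset couples the two parts so that $\|\xi\|$ pushes $y$ upward. Proposition 3.3 forces this push, and Proposition 3.2 prevents the selector from undoing it. The proofs are in Appendices B.1–B.3.

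### 3.4 Realization

To attain the limit, we plan about $n/k$ steps at a time. The leading eigendirections are balanced inside every batch. Each remaining direction $j$ is balanced over windows of length proportional to $1/\sqrt{\lambda_j}$.

**Proposition 3.4.** *Let $g_1,\dots,g_n$ have mean zero and covariance spectrum $\lambda$. With polynomially many linear-algebra operations one can sample $M\le C_0n/k$ vectors $\alpha_1,\dots,\alpha_M\in\mathbb R^n_{\ge0}$, each with at most $k$ nonzero entries, such that:*

- *(a) $\sum_s\|\alpha_s\|_1=1$, and $\mathbb E\sum_s\alpha_{s,i}=1/n$ for every $i$;*
- *(b) $\sum_{s,i}\alpha_{s,i}g_i=0$;*
- *(c) $W:=\sum_s\|\alpha_s\|_1\big\|\sum_{s'<s}\sum_i\alpha_{s',i}g_i\big\|^2$ satisfies $\mathbb EW\le C_0\,\mathrm{Div}_{k/32}(\lambda)^2/n^2$.*

> **Algorithm 1.** Selection by spectral balancing.
>
> **Input:** model $\theta=\theta_0$, budget $k$, horizon $T$.
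>
> For rounds $e=0,\dots,\lfloor kT/(C_0n)\rfloor-1$:
> 1. Compute $g_1(\theta),\dots,g_n(\theta)$ and draw $\alpha_1,\dots,\alpha_M$ from Proposition 3.4.
> 2. Set $h=6/(\mu(e+C_1\kappa))$.
> 3. For $s=1,\dots,M$, update $\theta\leftarrow\theta-h\sum_i\alpha_{s,i}\nabla f_i(\theta)$.
>
> Any unused steps have weight zero.

**Theorem 3.5.** *On every dataset in $\mathcal F(\lambda)$, Algorithm 1 is a run with budget $k$ and satisfies*
$$\mathbb E\|\theta_T-\theta^*\|^2\ \le\ C\,\frac{L\,\mathrm{Div}_{k/32}(\lambda)^2}{\mu^3k^2T^2}+C\Big(\frac{\kappa n}{kT}\Big)^3\|\theta_0-\theta^*\|^2 .$$

The algorithm knows neither $\theta^*$ nor $\lambda$. The proofs are in Appendices B.4 and B.5.

### 3.5 Discussion

For large $T$, the two theorems differ only by universal constants, one in front of the bound and one in the index where the tail begins. The lower bound grants the selector a perfect reference model, while the upper bound uses none. Up to these constants, a reference model does not improve the worst-case rate for any spectrum. This supports the thesis of Hong et al. that redundancy is the resource to exploit. Algorithm 1 exploits it across consecutive batches as well as within each batch.

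## 4 Further Analysis

**Random reshuffling.** This baseline permutes the data in each epoch and processes consecutive groups of $k$ samples.

**Corollary 4.1.** *Let $32k\le n$, and assume either condition of Theorem 3.1. Over datasets with $\operatorname{tr}\Sigma(\theta^*)\le\sigma^2$ and $\|\theta_0-\theta^*\|\le R$, the best worst-case error of any selection rule is, for all sufficiently large $T$,*
$$\Theta\Big(\frac{L\sigma^2n}{\mu^3k^2T^2}\Big).$$
*Random reshuffling with decreasing step sizes attains it.*

**Omitting one sample.** Full-batch gradient descent converges linearly. The next largest budget can already lose this property.

**Corollary 4.2.** *For every $n\ge2$ there are a dataset in dimension $2n$, a starting point and $c_n>0$ such that every run with budget $n-1$ has $\|\theta_T-\theta^*\|^2\ge c_n/T^2$ for all large $T$.*

**Decaying spectra.** Table 1 lists the budget $kT$ needed to reach distance $\varepsilon\to0$, in units of $\sqrt\kappa/(\mu\varepsilon)$ and up to constants depending on $a$. It assumes the conditions of Corollary 4.1. Every spectrum shown has variance of order one, so the variance alone does not predict the gain.

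*Table 1. The last row is both an upper and a lower bound.*

| $\lambda_j$ | $1/n$ | $j^{-a}$, $1<a<2$ | $j^{-2}$ | $j^{-a}$, $a>2$ |
|---|---|---|---|---|
| Reshuffling guarantee | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |
| Optimal selection | $\sqrt n$ | $n^{1-a/2}$ | $\log(n/k)$ | $k^{1-a/2}$ |

## 5 Related Work

**Online batch selection** is usually motivated by one-step quantities, such as gradient variance (Katharopoulos & Fleuret, 2018), representativeness (Hong et al., 2024) or utility gain (Fan et al., 2026). We do not use the greedy guarantee stated for DivBS, because the submodularity claim behind it is false. For the batch $\{(1,2),(1,-2)\}$, the projection of the sum has length $2/\sqrt5$ on each vector alone and length $2$ on their span.

**Example ordering** is the closest line of work. We compare at $k=1$, suppressing condition numbers and logarithms. Random reshuffling has error of order $n/T^2$ (Rajput et al., 2020; Mishchenko et al., 2020). For arbitrary permutations, Rajput et al. (2022) prove a lower bound of order $1/(nT^2)$, and Cha et al. (2023) improve it to $1/T^2$. The latter also covers averaged iterates. These lower bounds assume a constant step size; see arXiv:2612.42798 for a recent summary.

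On the algorithmic side, GraB (Lu et al., 2022) achieves $H^2/T^2$ for a dimension-dependent herding constant $H$, and Carrell et al. (2025) replace dimension by an approximate rank. Theorem 3.1 shows that a factor of this kind is necessary. By using weights, Theorem 3.5 obtains the sharp spectral factor from second moments alone.

**Machine teaching** (Liu et al., 2017) shows that a teacher who knows $\theta^*$ can obtain exponential convergence when the pool of examples is sufficiently rich. Corollary 4.2 shows that smoothness and strong convexity are not enough for this.

**Proof techniques.** Creating bias through one-sided curvature comes from the reshuffling lower bounds of Rajput et al. (2020) and Cha et al. (2023). Lemma B.2 is a form of the rounding methods of Beck & Fiala (1981), Deville & Tillé (2004) and Bansal (2019). The analysis of one round follows the pattern of Mishchenko et al. (2020). Propositions 3.2–3.4 are the new ingredients.

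## 6 Conclusion

We determined how fast batch selection can make SGD converge on smooth, strongly convex finite sums. The rate is $T^{-2}$, with a coefficient set by the gradient diversity that one batch cannot absorb. A reference-model-free rule attains it. When the spectrum is flat, so does random reshuffling.

## A Notations

| Notation | Description |
|---|---|
| $n,\ k,\ T$ | Dataset size, budget per step, number of steps |
| $w_t,\ \eta_t$ | Weights at step $t$ and their sum |
| $s_+,\ s_-$ | $\max\{s,0\}$ and $\max\{-s,0\}$ |
| $p_j,\ \gamma$ | Type frequencies and their spread |
| $\lesssim$ | Inequality up to a universal constant |

## B Technical Details

### B.1 Proof of Proposition 3.2

For $x$ in any Euclidean space and $y\in\mathbb R$, let $\Phi(x,y)$ be half the squared distance to the cone $\{y\ge\|x\|\}$.

**Lemma B.1.** *$\Phi$ is convex and $1$-smooth. The vector $(\varphi_x,\varphi_y)=-\nabla\Phi(x,y)$ satisfies*
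$$\|\varphi_x\|\le\varphi_y,\qquad \varphi_y\ge\tfrac12(\|x\|-y)_+,\qquad \varphi_x=-sx\ \text{ for some }s\in[0,1].$$

*Proof.* The first claim holds for any closed convex set. The function equals $0$ for $y\ge\|x\|$, equals $\frac14(\|x\|-y)^2$ for $|y|\le\|x\|$, and equals $\frac12(\|x\|^2+y^2)$ for $y\le-\|x\|$. Differentiating in each region gives the rest. ∎

*Proof of Proposition 3.2.* Define
$$G_l=28K^2\Phi(x,y)+\tfrac12(Kx_l+y)_+^2+\tfrac12(Kx_l-y)_+^2+\frac1{2m}\sum_{l'=1}^m(Kx_{l'}+y)_-^2 .$$
Call the last three terms the hinge part. It is convex, with smoothness at most $3(K^2+1)\le4K^2$. Thus $G_l$ is convex, $32K^2$-smooth and minimized at $0$. Since $\sum_lx_l=0$, the average of the $G_l$ is a convex function plus
$$\frac1{2m}\sum_l(Kx_l+y)^2=\frac{K^2}{2m}\|x\|^2+\frac12y^2 .$$
As $K^2\ge m$, the average is $1$-strongly convex.

Write $z=(x,y)$ and $Q_2=y+\frac14\|x\|$, and let $Q'$ be the value of $Q$ after the step. The $\Phi$ term contributes the displacement $28K^2\eta(\varphi_x,\varphi_y)$. Added to any point, this displacement does not decrease $y$ and raises $Q_2$ by at least $21K^2\eta\varphi_y\ge0$. Let $(\delta_x,\delta_y)$ be the displacement from the hinge parts.

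*Case 1: $y\ge\|x\|/2$.* Here $Q(z)=\frac32y$. Put
$$c_l=w_l(Kx_l+y)_++w_l(Kx_l-y)_+-\frac\eta m(Kx_l+y)_-,\qquad \bar c=\frac1m\sum_lc_l .$$
Taking gradients within $X\times\mathbb R$ gives $\delta_x=-K(c-\bar c\mathbf 1)$ and
$$\delta_y=-\sum_l\Big[w_l(Kx_l+y)_+-w_l(Kx_l-y)_+-\frac\eta m(Kx_l+y)_-\Big].$$
Since $(s+y)_+-(s-y)_+\le2y$, we have $\delta_y\ge-2\eta y$. Hence $Q'\ge(1-2\eta)Q(z)$.

We also have $\delta_y\ge-m\bar c$. At least $m-k$ indices have $w_l=0$, and these have $c_l\le0$. So if $\bar c>0$, then
$$\|\delta_x\|\ge K\sqrt{m-k}\,\bar c=4m\bar c .$$
For either sign of $\bar c$, it follows that $\delta_y+\frac14\|\delta_x\|\ge0$. Therefore
$$Q'\ge y+\delta_y+\tfrac14(\|\delta_x\|-\|x\|)\ge y/2=Q(z)/3 .$$

*Case 2: $y<\|x\|/2$.* Here $Q(z)=Q_2(z)\ge0$, so $|y|\le\|x\|/2$ and $\|z\|\le\frac{\sqrt5}2\|x\|$. The hinge displacement has norm at most $4K^2\eta\|z\|$, and $Q_2$ is $\frac{\sqrt{17}}4$-Lipschitz. It therefore lowers $Q_2$ by at most $5K^2\eta\|x\|$. Since $\varphi_y\ge\|x\|/4$, the $\Phi$ term raises $Q_2$ by at least $\frac{21}4K^2\eta\|x\|$. Thus $Q'\ge Q(z)$. ∎

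### B.2 Proof of Proposition 3.3

Put $\zeta_{t,j}=\xi_{t,j}/\sqrt{p_j}$, $\rho_t=a_t\eta_t\zeta_t$ and $I=\sum_t\eta_t\|\xi_t\|$. Then
$$\zeta_{t+1}=\zeta_t+w_t-\eta_tp-\rho_t .$$
Cauchy–Schwarz and $p_j\ge1/n$ give
$$\sum_jp_j|\zeta_{t,j}|\le\|\xi_t\|,\qquad \|\zeta_t\|_1\le n\|\xi_t\|,\qquad \|\rho_t\|_1\le\frac{\gamma\,\eta_t\|\xi_t\|}{2\epsilon}. \tag{4}$$

Call step $t$ *far* if $\|\xi_t\|>\epsilon$. Otherwise call it *long* if $\eta_t\ge8\epsilon/(\gamma p^*)$, and *short* if not. Let $\tau_{\rm far},\tau_{\rm long},\tau_{\rm short}$ be the corresponding sums of step sizes. Clearly $\tau_{\rm far}\le I/\epsilon$.

*Long steps.* Consider
$$U_t=\Big(\sum_{j\in J_+}|\zeta_{t,j}|-\epsilon/p^*\Big)_+ .$$
By (4), $U_t=0$ at the start of every long or short step. In a long step, the unused types in $J_+$ have mass at least $\gamma$. Summing over them gives
$$U_{t+1}\ge\gamma\eta_t-\gamma\eta_t/2-2\epsilon/p^*\ge\gamma\eta_t/4 .$$
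A far step decreases $U$ by at most $2\eta_t+\|\rho_t\|_1\le3\eta_t\|\xi_t\|/\epsilon$. Telescoping, and using $U_T\le\|\zeta_T\|_1$, yields
$$\tfrac\gamma4\,\tau_{\rm long}\le n\|\xi_T\|+3I/\epsilon .$$

*Short steps.* Say that $j\in J_-$ *witnesses* a short step $t$ if $w_{t,j}=0$ and $|\zeta_{t,j}|\le2\epsilon/\gamma$. By (4) and Markov's inequality, the witnesses of each short step have mass at least $\gamma/2$.

Fix $j\in J_-$ and a maximal interval of steps that do not use $j$. Let $t_1\le t_2$ be the first and last steps in it that $j$ witnesses, if there are any. The recursion gives
$$p_j\sum_{t_1\le t<t_2}\eta_t\le\frac{4\epsilon}\gamma+\sum_{t_1\le t<t_2}|\rho_{t,j}| .$$
Also $p_j\eta_{t_2}\le8\epsilon/\gamma$, because $p_j\le p^*$. Over all types there are at most $kT+n$ such intervals. Summing over them and applying (4), we obtain
$$\tfrac\gamma2\,\tau_{\rm short}\le\frac{12\epsilon}\gamma(kT+n)+\frac{\gamma I}{2\epsilon}.$$
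Adding the three bounds and using $\gamma\le1$ proves the claim. ∎

### B.3 Proofs of Theorem 3.1 and Corollary 4.2

**The dataset.** First take $\mu=1$. Fix $k<m\le n$ with $\kappa\ge128K^2$, and a $\gamma$-spread $p$ for which each $np_j$ is a positive integer. Assign types $j(i)$ to the samples with these frequencies. Put
$$u_j=\sqrt{p_j}\,e_j-\sum_{j'}p_{j'}^{3/2}e_{j'},\qquad A=\sqrt\kappa/2 .$$
Let $\tilde G_i$ cycle through $2G_1,\dots,2G_m$ for the first $m\lfloor n/m\rfloor\ge n/2$ samples, and let it be zero for the rest. For $\theta=(x,y,\xi)$, define
$$f_i(\theta)=\tilde G_i(x,y)+\tfrac12\|\xi\|^2+\Phi(A\xi,y)-u_{j(i)}\cdot\xi .$$

Each $f_i$ is convex, with smoothness at most $64K^2+1+A^2\le\kappa$. The average is $1$-strongly convex. Since $\sum_jp_ju_j=0$, we have $\theta^*=0$. The covariance $\Sigma(0)$ is supported on the $\xi$ block, where it is at most $\operatorname{diag}(p_j^2)$. Start at $\theta_0=(0,R,0)$.

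**One step.** After grouping the weights by type, Lemma B.1 shows that $\xi_t$ follows (3) with $1\le a_t\le1+A^2\le\kappa$.

The pair $(x,y)$ takes a step as in Proposition 3.2, with total weight at most $2\eta_t$. In addition, $y$ rises by at least $\frac{\eta_t}2(A\|\xi_t\|-y_t)_+$. Raising $y$ raises $Q$ by at least the same amount, and $y\le Q$. By induction, $Q_t=Q(x_t,y_t)$ stays positive and
$$Q_{t+1}\ge\max\{1-4\eta_t,\tfrac13\}\,Q_t+\tfrac{\eta_t}2\big(A\|\xi_t\|-Q_t\big)_+ . \tag{5}$$

**The whole run.** Note that $Q_T\le\frac32\|\theta_T\|$. If $\sum_{t<T}\eta_t\le1/8$, then (5) gives $Q_T\ge Q_0/2$, so $\|\theta_T\|\ge R/2$.

Otherwise, let $t_0$ be the largest index for which $\tau:=\sum_{t=t_0}^{T-1}\eta_t>1/8$. The factors in (5) for the steps after $t_0$ have product at least $1/2$. The factor for step $t_0$ is at least $1/3$. Hence
$$Q_t\le6Q_T\quad(t_0\le t\le T),\qquad \sum_{t=t_0}^{T-1}\eta_t\big(A\|\xi_t\|-Q_t\big)_+\le4Q_T .$$
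Consequently,
$$A\sum_{t=t_0}^{T-1}\eta_t\|\xi_t\|\le(4+6\tau)Q_T\le38\tau Q_T .$$

Let $kT\ge\kappa n$, and apply Proposition 3.3 with $\epsilon=\gamma^2/(1600kT)$. Its last term is at most $0.03\gamma^2\le\gamma^2\tau/4$. Dividing by $\tau$ and using $n\le1/(A\epsilon)$ gives
$$\tfrac34\gamma^2\le32n\|\xi_T\|+\frac{532\,Q_T}{A\epsilon}\le\frac{830\,\|\theta_T\|}{A\epsilon}.$$
In both cases,
$$\|\theta_T\|\ge\min\Big\{\frac R2,\ \frac{\gamma^4\sqrt\kappa}{4\cdot10^6\,kT}\Big\}. \tag{6}$$

**Bounded steps.** Suppose only that $\kappa\ge4$ and all $\eta_t\le2/3$. Delete $x$, and take $\tilde G_i=y^2/2$ and $Q=3y/2$. Each $f_i$ is then $1$-strongly convex and $(1+A^2)$-smooth. Since $1-\eta_t\ge\max\{1-4\eta_t,1/3\}$, both (5) and (6) still hold.

*Proof of Theorem 3.1.* We may assume $16k\le n$ and $\lambda_{16k}>0$, since otherwise the bound is zero. Take $m=2k$, so that $128K^2=2^{13}k$. Set
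$$s_j=\sqrt{\min\{\lambda_j,\lambda_{16k}\}},\qquad Z=\sum_{j=1}^ns_j\ \ge\ \max\{\mathrm{Div}_{16k}(\lambda),\ 16ks_1\}.$$
Because $\sum_j\lfloor2ns_j/Z\rfloor\ge n$, there are integers $0\le n_j\le2ns_j/Z$ with sum $n$. Put $p_j=n_j/n$ and discard the zero entries. Then $p_j\le1/(8k)$. Taking $p^*$ to be a $p$-weighted median of the $p_j$ shows that $p$ is $\frac38$-spread.

Now replace $f_i(\theta)$ by $\mu S^2f_i(\theta/S)$, where $S=Z/(2\mu)$. The smoothness and strong convexity constants become $L$ and $\mu$. The covariance at the optimum is at most $\operatorname{diag}((Zp_j/2)^2)\preceq\operatorname{diag}(\lambda_j)$, so the dataset lies in $\mathcal F(\lambda)$. A run with weights $w_t$ is $S$ times a normalized run with weights $\mu w_t$. Applying (6) with initial distance $R/S$ proves the theorem. ∎

*Proof of Corollary 4.2.* Apply (6) with $k=n-1$, $m=n$, $p_j=p^*=\gamma=1/n$, $\kappa=2^{11}n^2$ and $R=1$. ∎

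### B.4 Proof of Proposition 3.4

**Lemma B.2.** *Let $x\in[0,1]^N$, let $\psi_1,\dots,\psi_N$ be vectors of norm at most $\beta$, and fix $D$ linear functionals. One can sample $\hat x\in[0,1]^N$ with $\mathbb E\hat x=x$ that preserves these functionals and the coordinate sum, has at most $2D+1$ fractional coordinates, and satisfies*
$$\mathbb E\Big\|\sum_a(\hat x_a-x_a)\psi_a\Big\|^2\le2\beta^2\sum_ax_a .$$

*Proof.* Suppose the current point has $f\ge2D+2$ fractional coordinates. The directions supported on them that preserve the $D+1$ quantities form a space of dimension at least $f/2$. On these coordinates, the form $v\mapsto\|\sum_av_a\psi_a\|^2$ has trace at most $\beta^2f$. So the space contains a unit vector $v$ on which the form is at most $2\beta^2$.

Move along $v$ or $-v$ until another coordinate reaches $0$ or $1$, choosing the two probabilities so that the move has mean zero. Repeat this at most $N$ times. Martingale increments are orthogonal, so the expectation in the statement is at most $2\beta^2\,\mathbb E\|\hat x-x\|^2\le2\beta^2\sum_ax_a$. ∎

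*Proof of Proposition 3.4.* Let $v_j$ be orthonormal eigenvectors for the nonzero $\lambda_j$. Put
$$q=\lfloor k/16\rfloor,\qquad J=\lceil n/k\rceil,\qquad Z=\sum_{j>q}\sqrt{\lambda_j},\qquad Z_*=\mathrm{Div}_{k/32}(\lambda).$$
Call the directions $j\le q$ *leading*. Set $b_j=1$ for these, and $b_j=\lceil Z/(k\sqrt{\lambda_j})\rceil$ for the others. Define
$$\nu_i^2=\sum_{j>q}b_j(g_i\cdot v_j)^2,\qquad B^2=\frac1n\sum_i\nu_i^2 .$$
There are at least $k/32$ integers in $[k/32,q+1]$. Hence $Z\le Z_*$ and $\sqrt{\lambda_{q+1}}\le32Z_*/k$, which gives
$$B^2=\sum_{j>q}b_j\lambda_j\le Z^2/k+\sqrt{\lambda_{q+1}}\,Z\le33Z_*^2/k. \tag{7}$$

**Stage 1: assigning samples to $J$ time slots.** Split sample $i$ into $m_i=1+\lfloor\nu_i/B\rfloor$ copies, taking $m_i=1$ if $B=0$. There are at most $2n$ copies in total. An *atom* $a$ is a pair consisting of a copy of some sample $i$ and a slot $t$. Give it $c_a=1/(nm_i)$, $g_a=g_i$ and $x_a=1/J$.

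For each $j$, cut the slots into $\lceil J/b_j\rceil$ consecutive windows of length at most $b_j$. We preserve two kinds of functionals:

- for each slot, its mass $\sum c_ax_a=1/J$;
- for each $j$ and each of its windows, the sum $\sum c_ax_a(g_a\cdot v_j)=0$.

Their number is at most $J+qJ+kJ+n\le5n$.

For an atom $a$ in slot $t$, define $\psi_a$ with coordinates $(j,t')$, where $j>q$. The entry is $c_a(g_a\cdot v_j)$ if $t'\ge t$ lies in the same $j$-window as $t$, and zero otherwise. Then $\|\psi_a\|\le c_a\nu_i\le B/n$ and $\sum_ax_a\psi_a=0$.

Apply Lemma B.2 and give atom $a$ the mass $\omega_a=c_a\hat x_a$. At most $2n+10n+1\le13n$ atoms have positive mass. Properties (a) and (b) hold for these masses, and Stage 2 will only redistribute them.

Let $P_t$ be the sum of $\omega_ag_a$ over slots $1,\dots,t$, with $P_0=0$. Completed windows contribute zero. Thus $P_t$ has no leading component, and for $j>q$ the number $P_t\cdot v_j$ is coordinate $(j,t)$ of $\sum_a\hat x_a\psi_a$. Therefore
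$$\mathbb E\sum_t\|P_t\|^2\le4B^2/n. \tag{8}$$

**Stage 2: cutting each slot into batches.** Let $\bar k=\max\{k,16\}$. Suppose the current slot has $N>\bar k$ atoms of positive mass left. Their weighted sum $Y=\sum\omega_ag_a$ has no leading component, initially by Stage 1 and afterwards by the construction that follows.

Apply Lemma B.2 with $x_a=\bar k/(2N)$, taking $\psi_a$ to be the non-leading part of $\omega_ag_a$, which has norm at most $B/n$. Preserve the $q$ leading components of $\sum x_a\omega_ag_a$ and its inner product with $Y$. Output the batch with weights $\hat x_a\omega_a$, and subtract these weights from the masses.

At most $2q+3\le3\bar k/8$ coordinates are fractional, and $\sum_a\hat x_a=\bar k/2$. So the batch has at most $\bar k$ atoms and exhausts at least $\bar k/8$ of them. The new remainder is
$$\Big(1-\frac{\bar k}{2N}\Big)Y-\delta,\qquad \delta\perp Y,\qquad \mathbb E\|\delta\|^2\le\bar kB^2/n^2,$$
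where the expectation is conditional on the past. When at most $\bar k$ atoms remain, output them as the last batch of the slot.

There are at most $104n/\bar k$ roundings over all slots. Hence there are $O(n/k)$ batches, and $\mathbb E\sum\|\delta\|^2\le104B^2/n$.

The partial sum preceding a batch in slot $t$ is $P_t-Y$, and
$$\|Y\|^2\le\|P_t-P_{t-1}\|^2+\sum_{\text{slot }t}\|\delta\|^2 .$$
Each slot has mass $1/J\le k/n$. Together with (7) and (8), this gives $\mathbb EW\lesssim kB^2/n^2\lesssim Z_*^2/n^2$.

Finally, if $k<16$, execute each batch one atom at a time. In this case $q=0$, so partial sums change by at most $16B/n$, and the number of steps grows by a factor of at most $16$. ∎

### B.5 Proofs of Theorem 3.5 and Corollary 4.1

*Proof of Theorem 3.5.* Condition on the start $z$ of a round. Let $z'$ be its end, and let $z_s$ be the iterate before its step $s$. Write
$$\Delta=F(z)-F(\theta^*),\qquad Z_*=\mathrm{Div}_{k/32}(\lambda),\qquad V=\sum_s\|\alpha_s\|_1\|z_s-z\|^2 .$$
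Convexity and smoothness give the standard bounds
$$\|\nabla F(z)\|^2\le2L\Delta,\qquad \frac1n\sum_i\|\nabla f_i(z)-\nabla f_i(\theta^*)\|^2\le2L\Delta. \tag{9}$$

By the Eckart–Young–Mirsky theorem, the residual diversity at $z$ is the nuclear-norm distance from $n^{-1/2}[g_1(z),\dots,g_n(z)]$ to the matrices of rank less than $k/32$. By (9), this matrix differs from its value at $\theta^*$ by at most $\sqrt{2L\Delta}$ in Frobenius norm, and hence by at most $\sqrt{2nL\Delta}$ in nuclear norm. Property (c) therefore gives
$$\mathbb EW\le C_0\,(2Z_*^2+4nL\Delta)/n^2. \tag{10}$$

Suppose $hL\le1/2$. Replacing each $\nabla f_i(z_s)$ by $\nabla f_i(z)$ changes any weighted partial sum of gradients by at most $L\sqrt V$. Minkowski's inequality gives
$$\sqrt V\le h\|\nabla F(z)\|+h\sqrt W+hL\sqrt V .$$
Using this and (b), we obtain
$$V\le8h^2\big(\|\nabla F(z)\|^2+W\big),\qquad \|z'-z\|^2\le2h^2\|\nabla F(z)\|^2+2h^2L^2V. \tag{11}$$

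Convexity and smoothness of $f_i$ also imply
$$\nabla f_i(z_s)\cdot(\theta^*-z)\le f_i(\theta^*)-f_i(z)+\tfrac L2\|z_s-z\|^2 .$$
Multiply by $2h\alpha_{s,i}$, sum, and take expectations using (a). This yields
$$\mathbb E\|z'-\theta^*\|^2\le\|z-\theta^*\|^2-2h\Delta+2h^2\|\nabla F(z)\|^2+2hL\,\mathbb EV .$$
By (9)–(11), the last two terms are at most
$$\big(4hL+(32+64C_0)h^2L^2\big)h\Delta+32C_0h^3LZ_*^2/n^2 .$$
Since $hL\le6/C_1$, a sufficiently large $C_1$ makes the bracket at most $1$. Strong convexity then gives
$$\mathbb E\|z'-\theta^*\|^2\le(1-h\mu/2)\|z-\theta^*\|^2+32C_0h^3LZ_*^2/n^2 .$$

Let $d_e$ be the expected squared error before round $e$, and put $r=e+C_1\kappa$, so that $h\mu/2=3/r$. Multiplying the recursion by $r(r-1)(r-2)$ shows that $(r-1)(r-2)(r-3)d_e$ grows by $O(LZ_*^2/(\mu^3n^2))$ per round. After $E\ge1$ rounds,
$$d_E\lesssim\frac{\kappa^3d_0}{E^3}+\frac{LZ_*^2}{\mu^3n^2E^2}.$$
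Substitute $E=\lfloor kT/(C_0n)\rfloor$. If $E=0$, the claimed bound already holds for large enough $C$. ∎

*Proof of Corollary 4.1.* For the lower bound, take $\lambda_j=\sigma^2/n$ in Theorem 3.1. Then $\mathrm{Div}_{16k}(\lambda)\ge\sigma\sqrt n/2$.

For the upper bound, form each round from a uniformly random permutation, giving every sample weight $1/n$. Properties (a) and (b) hold. The variance formula for sampling without replacement, together with (9), gives
$$\mathbb EW\le\operatorname{tr}\Sigma(z)/n\le(2\sigma^2+4L\Delta)/n .$$
This is (10) with $Z_*^2$ replaced by $n\sigma^2$, so the preceding proof applies. Its step sizes are at most $1/(2L)$, as allowed under either condition. ∎

## C Limitation and Future Work

The results concern the iterates of update (1) after many passes over the data. They do not cover negative weights, momentum or iterate averaging. Some restriction on the optimizer is necessary, since accumulating a full gradient in extra memory restores linear convergence. We also leave open the case of unbounded step sizes when $k\gg\kappa$.

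The lower bound is a worst case for each spectrum, so a reference model can still help on a particular dataset or against label noise. Algorithm 1 scores the whole dataset with exact gradients once per round, and our bounds count updates rather than scoring time. Obtaining the same guarantee from last-layer features, as DivBS would require, remains open.
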